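# Threshold restocking under on-time delivery constraints: optimal structure and compact tables for a given route with stochastic demands and time windows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A vehicle serving random demands must decide after each customer whether to reload at the depot. Zhang, Lam and Chen (2016) showed that a threshold on the remaining load is optimal when either the expected cost or the sum of the on-time probabilities is optimized alone. This paper strengthens that result in their setting: a given route, independent integer demands not exceeding the capacity, deterministic travel times obeying the triangle inequality, and waiting that costs no more than driving.

First, a threshold policy remains optimal when each of the $n$ customers imposes an on-time probability constraint. It randomizes in at most $n$ states. Second, the thresholds can be compressed and computed efficiently. For any feasible route, a deterministic algorithm returns a lottery over at most $n+1$ threshold tables. The lottery costs at most $1+\varepsilon$ times the optimum and meets each required probability to within $\varepsilon$. The running time is polynomial in the input length, $1/\varepsilon$, and the smaller of the capacity and the total tardiness penalty rate.

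Third, limits are established. Exactly optimal tables can be exponentially long even with capacity 3. Unless P = NP, neither the probability tolerance nor the last parameter in the running time can be removed.

## 1. Introduction

In the vehicle routing problem with stochastic demands (VRPSD), routes are planned before the demands are known. A vehicle that runs short must make a round trip to the depot. It may therefore pay to reload earlier, which is called preventive restocking (PR). Without time windows, an optimal PR policy reloads when the remaining load is at or below a threshold (Yee and Golden 1980; Yang et al. 2000).

In the problem with time windows (VRPSD-TW), a visit to the depot may also make later deliveries late. Zhang et al. (2016) formulated three models for this problem:

- **RM** minimizes the expected cost.
- **PM** maximizes the sum of the on-time delivery probabilities.
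- **RMPC** minimizes the expected cost subject to a required on-time probability at every customer.

Their Theorems 1 and 2 give optimal thresholds $h_j(d)$ for **RM** and **PM**, depending on the customer $j$ and the departure time $d$.

Two questions remain after that work. For **RMPC**, it tries the **RM** policy and then the **PM** policy, with no optimality theorem. Section 5 shows that this rule can reject a feasible route. In addition, its recursion runs over all loads and departure times, and both sets can be exponentially large in the input length.

The present paper answers these questions as follows. Firstly, the threshold theorem is extended to any finite number of expectation constraints on sums of non-decreasing functions of individual arrival and completion times (Theorem 1). This determines the form of an optimal policy for **RMPC**. It also shows that every policy is matched or improved by one threshold policy for all such criteria at once.

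Secondly, approximation schemes are given for all three models (Theorems 2 and 3). Their output consists of threshold tables in the actual load and time, and neither the capacity nor a time window is relaxed. The scheme for **PM** has additive error and is fully polynomial. The schemes for **RM** and **RMPC** are fully polynomial when either the capacity or the tardiness penalty rates are polynomially bounded. For **RMPC**, the required probabilities are met up to an additive tolerance. Theorem 4 shows that these qualifications cannot simply be dropped.

Section 2 discusses related work and Section 3 states the model. Section 4 presents the results, which are proved in Appendix A. Section 5 gives an example and Section 6 concludes.

## 2. Literature review

Optimal restocking along a fixed customer sequence has been extended to several products (Tatarakis and Minis 2009; Pandelis et al. 2012) and to correlated demands (Florio et al. 2023). Ota and Fukasawa (2026) studied recourse actions chosen optimally for each demand scenario. Among studies involving time, Goodson et al. (2016) used dominance results to estimate optimal restocking values under a duration limit. Florio et al. (2021) and De La Vega et al. (2023) developed exact routing algorithms with probabilistic duration constraints and with time windows, respectively. The closest structural results known to the author are those of Zhang et al. (2016).

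In a finite Markov decision process with $m$ expectation constraints, at most $m$ randomizations are needed (Ross 1989; Altman 1999). Randomized thresholds are known to be optimal in some models with one constraint, such as queue admission (Hordijk and Spieksma 1989). Theorem 1 combines the standard counting argument with an exchange argument that respects all constraints simultaneously.

Approximation schemes for monotone dynamic programs with a scalar state replace value functions by step functions (Halman et al. 2014). Hoy and Nikolova (2015) discretized time in this way for routing. Two state variables are harder: Halman and Nannicini (2019) proved an intractability result for that case in an oracle model. Schemes for constrained Markov decision processes, such as that of McMahan (2024), take the list of states as input, and here that list can be exponentially long.

The closest algorithmic work is that of Zhao and Xiao (2026). They compressed the distributions of cumulative demand modulo the capacity to choose an initial stock in polynomial time. That algorithm uses a prescribed shortage rule and has no time windows. Lemma 4 uses the same compression idea. The additional step here is Lemma 3, which shows that one grid of loads serves the optimal adaptive policy at all times and for all criteria with a given bound.

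Three other ideas are borrowed. Theorem 3 uses the projected gradient analysis of Zinkevich (2003). Lemma 6 recovers a gradient from function values at a nearby point, as in Lee et al. (2018), with a local search replacing their random choice of the point. Theorem 4(b) adapts the equal-cardinality partition reduction for two-dimensional knapsack problems (see Kellerer et al. 2004).

## 3. Model formulation

Once the routes are chosen, the three models separate by route. A single route $(0,1,\dots,n,0)$ is therefore considered, where $0$ is the depot. The notation is as follows.

- $Q$: vehicle capacity, a positive integer.
- $D_j$: demand of customer $j$.
- $t_{ij}\ge0$: travel time and travel cost from $i$ to $j$.
- $\rho_j=t_{j0}+t_{0j}$: duration of a round trip from $j$ to the depot.
- $L>0$: length of the planned route.
- $[a_j,b_j]$: soft time window of customer $j$.
- $\alpha_j\in[0,1]$: required on-time probability at $j$.
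- $\lambda_{1j},\lambda_{2j}\ge0$: waiting and tardiness penalty rates, with $\Lambda=1+\sum_j\lambda_{2j}$.

Three assumptions hold throughout: 1. the demands are independent, take values in $\{0,\dots,Q\}$, may be split, and are revealed when service begins; 2. travel times are deterministic and satisfy the triangle inequality, and service times are zero; 3. $\lambda_{1j}\le1$. In statements about running time, all data are rational and written in binary, and each demand distribution is a list of values and probabilities.

The *arrival state* $(y,A)$ consists of the load and the time. The vehicle leaves the depot full at time $d_0$, so it reaches customer 1 in state $(Q,d_0+t_{01})$. If it reaches $j$ in state $(y,A)$, its remaining load and completion time are

$$
(q,S)=\begin{cases}(y-D_j,\ \max\{A,a_j\}), & D_j\le y,\\ (y+Q-D_j,\ \max\{A,a_j\}+\rho_j), & D_j>y.\end{cases}\tag{1}
$$

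The second case is a *failure*. The vehicle departs at time $d=S$. For $j<n$, put $u_j=t_{j,j+1}$ and $u'_j=t_{j0}+t_{0,j+1}$. The vehicle either *proceeds* and reaches $j+1$ in state $(q,d+u_j)$, or *restocks* and reaches it in state $(Q,d+u'_j)$. The triangle inequality gives

$$
u_j\le u'_j\le u_j+\min\{\rho_j,\rho_{j+1}\},\qquad \rho_j\le L.\tag{2}
$$

A *policy* may base its decisions on the whole past and on its own random numbers. Optimality always refers to this class.

Let $A_j$ and $S_j$ be the arrival and completion times at $j$. A *regular criterion* has the form

$$
Z=\sum_{j=1}^n\big[\varphi_j(A_j)+\psi_j(S_j)\big],\tag{3}
$$

where all $\varphi_j,\psi_j:\mathbb R\to\mathbb R$ are non-decreasing. The lateness indicator $U_j=\mathbf 1\{S_j>b_j\}$ is regular. Travel time plus waiting time equals the duration of the route. Hence the total cost of travel, waiting and tardiness is

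$$
C=S_n+t_{n0}-d_0+\sum_{j=1}^n\Big[-(1-\lambda_{1j})(a_j-A_j)^++\lambda_{2j}(S_j-b_j)^+\Big],\tag{4}
$$

where $x^+=\max\{x,0\}$. By assumption 3, $C$ is also regular. On the given route, the three models are

$$
\begin{aligned}
\textbf{RM:}&\quad \min\ \mathrm E\,C,\\
\textbf{PM:}&\quad \max\ \textstyle\sum_j \mathrm P\{S_j\le b_j\},\\
\textbf{RMPC:}&\quad \min\ \mathrm E\,C\quad\text{s.t.}\quad \mathrm P\{S_j\le b_j\}\ge\alpha_j,\quad j=1,\dots,n.
\end{aligned}
$$

The optimal values of **RM** and **RMPC** are denoted by $C^*$ and $\mathrm{OPT}$, with $\mathrm{OPT}=\infty$ if **RMPC** is infeasible.

## 4. Preventive restocking policy

A *threshold policy* specifies $h_j(d)\in\{-1,0,\dots,Q\}$ and $\theta_j(d)\in(0,1]$. A vehicle leaving $j$ at time $d$ with load $q$ restocks if $q<h_j(d)$ and proceeds if $q>h_j(d)$. If $q=h_j(d)$, it restocks with probability $\theta_j(d)$.

A *threshold table* is a threshold policy in which $\theta_j\equiv1$ and each $h_j$ is a step function. Each interval of constancy of $h_j$ is a *row* for customer $j$.

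### 4.1 Threshold structure under service level constraints

Write $(y,A)\succeq(y',A')$ if $y\ge y'$ and $A\le A'$. A function $g$ of the arrival state is *monotone* if $g(y,A)\le g(y',A')$ whenever $(y,A)\succeq(y',A')$. For a regular criterion, define

$$
(T_jg)(y,A)=\varphi_j(A)+\mathrm E\Big[\psi_j(S)+\min\{g(q,S+u_j),\ g(Q,S+u'_j)\}\Big],\tag{5}
$$

where $(q,S)$ is given by Eq. (1) and $u_n=u'_n=0$. Put $G_{n+1}=0$ and $G_j=T_jG_{j+1}$. Then $G_j$ is the optimal expected value of the terms $j,\dots,n$ of Eq. (3). The optimal value of the criterion is $V=G_1(Q,d_0+t_{01})$.

**Lemma 1** Suppose that two vehicles reach $j$ in states $(y,A)\succeq(y',A')$ and meet the same demand. The first completes service no later than the second. If $j<n$, then for each decision of the second vehicle, the first has a decision that preserves $\succeq$ at $j+1$.

The first vehicle can thus simulate any policy of the second on the observed demands and answer each of its decisions. All its remaining arrival and completion times are then no later than those of the second. This is called *shadowing*.

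**Lemma 2** If $g$ is monotone, so is $T_jg$. In particular, every $G_j$ is monotone.

Lemma 2 recovers the two threshold theorems of Zhang et al. (2016), because the value of restocking does not depend on $q$. The next theorem allows constraints.

**Theorem 1** Let $Z_0,\dots,Z_m$ be regular criteria and $z_1,\dots,z_m$ real numbers. If some policy satisfies $\mathrm E Z_i\le z_i$ for $i=1,\dots,m$, then $\mathrm E Z_0$ is minimized under these constraints by a threshold policy with $\theta_j(d)<1$ for at most $m$ pairs $(j,d)$.

**Corollary 1**

(a) If **RMPC** is feasible on the route, it has an optimal threshold policy that randomizes in at most $n$ states.

(b) For every policy there is a threshold policy under which each $A_j$ and each $S_j$ is stochastically no larger. This one policy is at least as good in expectation for every regular criterion.

### 4.2 Threshold tables for RM and PM

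For $H\ge1$, a regular criterion is *$H$-bounded* if its terms are non-negative, left-continuous and piecewise linear with finitely many pieces, and

$$\sum_j(\sup\varphi_j+\sup\psi_j)\le H.$$

Jumps are allowed. The pieces and $H$ are part of the input. For $0\le y\le Q$, define

$$
F_j(y)=\sum_{k=j}^n\sum_{l=0}^{n-1}\mathrm P\{lQ<D_j+\dots+D_k\le lQ+y\}.\tag{6}
$$

This function is non-decreasing and takes values in $[0,n]$. It depends on neither the time nor the criterion.

**Lemma 3** For an $H$-bounded criterion, all loads $y\le y'$ and all times $A$,

$$
0\le G_j(y,A)-G_j(y',A)\le H\,[F_j(y')-F_j(y)].
$$

**Lemma 4** For $\kappa\in(0,1]$, one can compute sets $\Gamma_j\subseteq\{0,\dots,Q\}$ of size $O(n/\kappa)$, each containing 0, such that $F_j(y)-F_j(\lfloor y\rfloor_j)\le\kappa$ for every load $y$. Here $\lfloor y\rfloor_j$ is the largest element of $\Gamma_j$ not exceeding $y$. The running time is polynomial in the input length and $1/\kappa$.

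**Lemma 5** Put $H_C=n(n+\Lambda)$. One can compute in polynomial time a constant $C_0\ge L$ and an $H_C$-bounded criterion $Z_C$ such that $C=C_0+LZ_C$ on every run of every policy.

**Theorem 2** Let $\varepsilon\in(0,1]$. The following can be computed deterministically.

(a) For an $H$-bounded criterion $Z$: a number $v$ and a threshold table under which

$$V\le \mathrm E Z\le v\le(1+\varepsilon)V+\varepsilon .$$

The running time is polynomial in the input length, $1/\varepsilon$ and $\min\{Q,H\}$. The number of rows per customer is

$$O\!\left(\min\Big\{Q,\frac{n^2H}{\varepsilon}\Big\}\cdot\frac n\varepsilon\,\log (2H)\right).$$

(b) For **RM**: a number $\hat C$ and a threshold table under which $\mathrm E\,C\le\hat C\le(1+\varepsilon)C^*$. The running time is polynomial in the input length, $1/\varepsilon$ and $\min\{Q,\Lambda\}$. The row bound of (a) holds with $H=H_C$.

(c) For **PM**: a threshold table with $O(n^3/\varepsilon^2)$ rows per customer whose average on-time probability is within $\varepsilon$ of the maximum. The running time is polynomial in the input length and $1/\varepsilon$.

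The table size is thus bounded independently of the capacity, the demand distributions and the time scale.

### 4.3 Threshold tables for RMPC

The constraints are handled by placing a price on each late delivery. This requires estimates of the individual lateness probabilities of a table, although the table may reach exponentially many states. Lemma 6 supplies them.

Fix $\beta\ge C^*$. For a policy $\pi$, put $c(\pi)=\mathrm E\,C/\beta$ and $\ell(\pi)=(\mathrm E U_1,\dots,\mathrm E U_n)$. For $\mu\ge0$, let

$$V(\mu)=\min_\pi\,[c(\pi)+\mu\cdot\ell(\pi)].$$

**Lemma 6** Given $M\ge1$, $\mu^0\in[0,M]^n$ and $\sigma\in(0,1]$, one can deterministically compute a threshold table $\pi$, a number $\hat c$ and a vector $\hat\ell\in[0,1]^n$ such that

$$
c(\pi)\le\hat c,\qquad \ell(\pi)\le\hat\ell,\qquad \hat c+\mu^0\cdot\hat\ell\le V(\mu^0)+\sigma .
$$

The running time is polynomial in the input length, $M$, $1/\sigma$ and $\min\{Q,\Lambda\}$.

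**Theorem 3** For $\varepsilon\in(0,1]$, there is a deterministic algorithm that either correctly reports **RMPC** infeasible on the route, or returns a probability distribution on at most $n+1$ threshold tables. If one table is drawn from this distribution at the depot and then followed, then

$$
\mathrm E\,C\le(1+\varepsilon)\mathrm{OPT},\qquad \mathrm P\{S_j\le b_j\}\ge\alpha_j-\varepsilon,\quad j=1,\dots,n.
$$

The running time is polynomial in the input length, $1/\varepsilon$ and $\min\{Q,\Lambda\}$.

### 4.4 Limits of the results

**Theorem 4** The following statements hold even when all locations lie on a line, no waiting occurs, and each demand has at most two possible values, both in $\{1,\dots,Q-1\}$.

(a) For every $k\ge1$ there is a route with $n=4k+4$, $Q=3$ and $\Lambda=2$ on which every optimal threshold table for **RM** has at least $2^k$ rows for one customer.

(b) Unless P = NP, no algorithm polynomial in the input length alone always finds a threshold table for **RM** with expected cost at most $2^nC^*$.

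(c) Deciding whether **RMPC** is feasible on a given route is coNP-hard, even when $\Lambda=1$.

By (a), some loss of optimality is necessary for short tables. Unless P = NP, (b) rules out removing $\min\{Q,\Lambda\}$ from Theorem 2(b), and (c) rules out removing the probability tolerance from Theorem 3.

## 5. Illustrative example

Place the depot at 0 on a line and three customers at $5$, $10$ and $-5$, so that $L=30$. Let $Q=5$, $d_0=0$, $a_j=0$, $\lambda_{2j}=2$, $b=(5,10,35)$ and $\alpha=(1,0.75,0.95)$. The demands are:

- $D_1=4,3,2$ with probabilities $0.1,0.1,0.8$;
- $D_2=1,2,3,4$ with probabilities $0.6,0.1,0.25,0.05$;
- $D_3=1$.

Restocking after customer 2 is free, so only the decision after customer 1 matters. Restocking there adds 30 to the cost and makes customer 2 late. A failure at customer 2 adds 80 and makes customers 2 and 3 late. If the vehicle proceeds with load 1, 2 or 3, it fails with probability $0.4$, $0.3$ or $0.05$, respectively.

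Let $x_q$ be the probability of restocking with load $q$. The expected cost is $38.8-0.2x_1+0.6x_2+20.8x_3$. The requirement of customer 3 is $0.04x_1+0.03x_2+0.04x_3\ge0.06$. The unique minimizer is $x=(1,2/3,0)$, which also satisfies customer 2.

Table 1 Threshold policies in the example

| Policy | $h_1$ | $\theta_1$ | Cost | On time at 2 | On time at 3 | Feasible |
|---|---|---|---|---|---|---|
| Optimal for **PM** | 0 | 1 | 38.8 | 0.890 | 0.89 | no |
| Optimal for **RM** | 1 | 1 | 38.6 | 0.830 | 0.93 | no |
| Optimal for **RMPC** | 2 | 2/3 | 39.0 | 0.783 | 0.95 | yes |
| Deterministic alternative | 2 | 1 | 39.2 | 0.760 | 0.96 | yes |

Trying the **RM** policy and then the **PM** policy rejects this route, although even a deterministic threshold makes it feasible. The example also shows that the randomization in Theorem 1 can be necessary.

## 6. Conclusions

Under the assumptions of Section 3, threshold restocking remains optimal on a given route when every customer imposes an on-time requirement. Exact thresholds may change exponentially often with the departure time. Nearly optimal tables can nevertheless be computed in polynomial time, provided, for the two cost models, that the capacity or the tardiness rates are polynomially bounded.

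The choice of the routes has not been addressed. The running times have not been optimized or tested numerically. Using the tables within a routing algorithm is a natural next step.

## Appendix A. Proofs

### A.1 Lemmas 1 and 2

Let $(q,S)$ and $(q',S')$ be the outcomes of Eq. (1) for the two vehicles. If both fail or neither fails, then $q\ge q'$ and $S\le S'$, and the first vehicle copies the decision of the second.

Otherwise only the second fails, so $S+\rho_j\le S'$. The first then restocks. By Eq. (2), it reaches $j+1$ full at time $S+u'_j\le S+\rho_j+u_j\le S'+u_j$. The second cannot arrive earlier under either decision. This proves Lemma 1.

If $g$ is monotone, Lemma 1 shows that, for each demand, every term of Eq. (5) is no larger for the first vehicle. This proves Lemma 2. ∎

### A.2 Theorem 1 and Corollary 1

Only finitely many decision states $(j,q,d)$ are reachable. For a policy, let $x^P_j(q,d)$ be the probability of reaching this state and proceeding. Let $x^R_j(q,d)$ be the probability of reaching it and restocking.

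Three standard facts are used (Altman 1999). The vectors $x$ of all policies form the polytope defined by $x\ge0$ and one equation per state, equating $x^P_j(q,d)+x^R_j(q,d)$ with the probability flowing into that state. Each point $x$ is realized by the Markov policy that chooses the two decisions in the ratio $x^P_j(q,d):x^R_j(q,d)$. Each $\mathrm EZ_i$ is an affine function of $x$.

Intersect this polytope with the $m$ constraints, and define

$$\Phi_j(x)=\sum_{q,d}q\,x^R_j(q,d).$$

The lexicographic minimizers of $(\mathrm EZ_0,\Phi_1,\dots,\Phi_{n-1})$ form a non-empty face of the intersection. Let $x$ be a vertex of this face and $\pi$ its Markov policy.

*Threshold form.* Suppose that, for some $j$, $d$ and $q<q'$,

$$\omega=\min\{x^P_j(q,d),\,x^R_j(q',d)\}>0.$$

Use independent random numbers to select two sets of runs, each of probability $\omega$. The first is taken from the runs that would proceed from $(j,q,d)$, and the second from those that would restock from $(j,q',d)$. Modify $\pi$ on these runs only:

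- On the first set, restock and then follow $\pi$.
- On the second set, proceed. Then shadow a fictitious vehicle that reaches $j+1$ in state $(q,d+u_j)$ and follows $\pi$. This is possible because $q'>q$.

Fix $i$. Let $f^P$ and $f^R$ be the expected remaining values of $Z_i$ under $\pi$ from the arrival states $(q,d+u_j)$ and $(Q,d+u'_j)$. Future demands are independent of the past. The selected runs therefore contributed $\omega(f^P+f^R)$ to the terms after $j$, and they now contribute at most $\omega(f^R+f^P)$.

Thus no $\mathrm EZ_i$ increases. The values $\Phi_1,\dots,\Phi_{j-1}$ are unchanged, while $\Phi_j$ falls by $\omega(q'-q)$. This contradicts the choice of $x$.

Let $h_j(d)$ be the largest $q$ with $x^R_j(q,d)>0$, and let $\theta_j(d)$ be the restocking probability of $\pi$ at that load. If there is no such $q$, put $h_j(d)=-1$ and $\theta_j(d)=1$. By the preceding argument, this threshold policy agrees with $\pi$ in every state reached with positive probability.

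*Number of randomizations.* Suppose that $\pi$ reaches $N$ states with positive probability. The point $x$ is a vertex of the constrained polytope, so the constraint columns of its positive variables are linearly independent. The flow equation of an unreached state contains no positive variable. Hence at most $N+m$ variables are positive. Each reached state accounts for at least one of them, so at most $m$ states account for two. This proves Theorem 1.

Corollary 1(a) is the case $Z_0=C$, $Z_j=U_j$ and $z_j=1-\alpha_j$. For (b), use the criteria $\mathbf 1\{A_j>t\}$ and $\mathbf 1\{S_j>t\}$ for all $j$ and all of the finitely many attainable times $t$. Bound each by its expectation under the given policy. ∎

### A.3 Lemma 3

The left inequality is Lemma 2. For the right one, let a vehicle starting from $(y',A)$ act optimally. Let a vehicle starting from $(y,A)$ simulate it and take the same decisions.

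Consider a vehicle that reaches $j$ with load $z$ and has not restocked preventively between $j$ and $k$. After $l$ failures among these customers, its load is $z+lQ-(D_j+\dots+D_k)$. By Eq. (1), $l$ increases by one exactly when this load would otherwise become negative, and one increase suffices. Its number of failures is therefore the least integer $l\ge0$ with $D_j+\dots+D_k\le z+lQ$.

These numbers can differ for $z=y$ and $z=y'$ only if

$$y+lQ<D_j+\dots+D_k\le y'+lQ$$

for some $k\ge j$ and $0\le l\le n-1$. By the union bound, this event has probability at most $F_j(y')-F_j(y)$.

Outside this event, the two vehicles fail at the same customers until their first preventive restocking. After it, their states coincide. All their times are therefore equal. On the event, their criterion values differ by at most $H$. ∎

### A.4 Lemma 4

Fix $j$ and put $K=\lceil8n^3/\kappa\rceil$. Start with the point mass at 0. For $k=j,\dots,n$, convolve the current distribution with that of $D_k$, and round the distribution function down to multiples of $1/K$.

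Each rounded distribution has at most $K$ atoms. Convolution does not increase the uniform distance between distribution functions. Each computed function is therefore within $n/K$ of the distribution function of $D_j+\dots+D_k$.

Substituting these distributions in Eq. (6) gives a non-decreasing step function $\hat F_j$ with values in $[0,n]$ and at most $nK$ jumps. It satisfies $|\hat F_j-F_j|\le2n^3/K\le\kappa/4$.

Let $\Gamma_j$ consist of 0 and the points at which $\lfloor2\hat F_j/\kappa\rfloor$ increases. Then $|\Gamma_j|\le2n/\kappa+1$ and $\hat F_j(y)-\hat F_j(\lfloor y\rfloor_j)<\kappa/2$. Adding the two approximation errors proves the lemma. ∎

### A.5 Lemma 5

Let $A_j^0$ and $S_j^0$ be the times of a fictitious vehicle that never needs to reload. Let $C_0$ be the value of Eq. (4) at these times. It equals $L$ plus non-negative penalties.

A full vehicle cannot fail, so an actual vehicle makes at most one depot visit per customer. By Eq. (2), each visit adds between 0 and $L$ to the travel time. Waiting never enlarges a delay. Hence

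$$A_j^0\le A_j\le A_j^0+nL,\qquad S_j^0\le S_j\le S_j^0+nL.$$

From each term of Eq. (4), subtract its value at the left end of the corresponding interval. Extend it as a constant on each side of the interval, and divide by $L$. The resulting criterion $Z_C$ has non-negative terms and satisfies $C=C_0+LZ_C$. The maximal slopes of the terms in Eq. (4) sum to at most $n+\Lambda$, so $Z_C$ is $n(n+\Lambda)$-bounded. ∎

### A.6 Theorem 2

**(a)** Put $\delta=1/\lceil4n/\varepsilon\rceil$. If $Q\le nH/\delta$, let $\Gamma_j=\{0,\dots,Q\}$. Otherwise $H<Q$, and Lemma 4 is applied with $\kappa=\delta/H$. In either case $|\Gamma_j|=O(\min\{Q,nH/\delta\})$, and Lemma 3 gives

$$
G_j(\lfloor y\rfloor_j,A)\le G_j(y,A)+\delta\qquad\text{for all }y,A.\tag{7}
$$

Call a number a *level* if it is a multiple of $\delta$ in $[0,1]$, or a multiple of $2^i\delta$ in $(2^i,2^{i+1}]$ for an integer $i\ge0$. For $x\ge0$, let $\langle x\rangle$ be the least level not below $x$. Then

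$$\langle x\rangle+1\le(1+\delta)(x+1).\tag{8}$$

Define $\hat G_{n+1}=0$ and

$$
\hat G_j(y,A)=\big\langle (T_j\hat G_{j+1})(\lfloor y\rfloor_j,A)\big\rangle,\qquad v=\hat G_1(Q,d_0+t_{01}).
$$

By Lemma 2 and backward induction, $T_j\hat G_{j+1}$ and $\hat G_j$ are monotone. The load is rounded down and the value up, so

$$\hat G_j\ge T_j\hat G_{j+1}\quad\text{in every state.}\tag{9}$$

*The table.* With $\max\emptyset=-1$, set

$$
h_j(d)=\max\{q:\ \hat G_{j+1}(q,d+u_j)>\hat G_{j+1}(Q,d+u'_j)\}.
$$

By monotonicity, this table attains the minimum in Eq. (5) for $g=\hat G_{j+1}$. Eq. (9) and backward induction show that its expected remaining value is at most $\hat G_j$ in every state. Thus $V\le\mathrm EZ\le v$.

*The error.* Suppose that $\hat G_{j+1}+1\le r(G_{j+1}+1)$ for some $r\ge1$. Since $\varphi_j,\psi_j\ge0$, Eq. (5) gives $T_j\hat G_{j+1}+1\le r(G_j+1)$. Eqs. (7) and (8) then give $\hat G_j+1\le r(1+\delta)^2(G_j+1)$. Hence, for all $j$,

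$$
\hat G_j+1\le(1+\delta)^{2n}(G_j+1)\le e^{\varepsilon/2}(G_j+1)\le(1+\varepsilon)(G_j+1).
$$

This proves the bound on $v$. It also shows that $\hat G_j\le3H$.

*Size and running time.* For $z\in\Gamma_j$, the function $\hat G_j(z,\cdot)$ is non-decreasing and left-continuous. Its values are levels not exceeding $3H$, so it has $O(\delta^{-1}\log(2H))$ steps. The threshold $h_j(d)$ can change only when $d+u_j$ or $d+u'_j$ is a breakpoint of one of the $|\Gamma_{j+1}|$ step functions at the next stage. This gives the row bound.

For fixed $z$, whether a demand causes a failure does not depend on $A$. Hence $(T_j\hat G_{j+1})(z,\cdot)$ is piecewise linear. Its breakpoints are among $a_j$, the breakpoints of $\varphi_j$, and translates of those of $\psi_j$ and $\hat G_{j+1}$. It can be computed and rounded by sorting and scanning these points.

Its coefficients involve only input data and levels. Every new breakpoint is either one of the points just listed or a point where a linear piece meets a level. Each breakpoint is thus a rational of polynomial length shifted by $O(n)$ travel times. All numbers therefore have polynomial length, and the running time follows.

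**(b)** Apply (a) to $Z_C$ and put $\hat C=C_0+Lv$. Since $C^*=C_0+LV$ and $L\le C_0$,

$$\hat C\le C_0+(1+\varepsilon)LV+\varepsilon L\le(1+\varepsilon)C^*.$$

The running time follows from $\min\{Q,H_C\}\le2n^2\min\{Q,\Lambda\}$.

**(c)** Apply (a) with accuracy $\varepsilon/2$ to the 1-bounded criterion $n^{-1}\sum_jU_j$, for which $V\le1$. ∎

### A.7 Lemma 6

Put

$$\gamma=\frac{\sigma}{n(6M+13)},\qquad s=\frac{\gamma^2}{n},\qquad \xi=\gamma s .$$

Let $\mu\in[0,M+1]^n$. By Lemma 5 and $L\le C_0\le\beta$, the criterion $C/\beta+\sum_j\mu_jU_j$ is $H$-bounded with $H=1+H_C+n(M+1)$. Also $V(\mu)\le1+n(M+1)$. Theorem 2(a), with accuracy $\xi/(2+n(M+1))$, therefore returns a table $\pi_\mu$ and a number $v(\mu)$ such that

$$
V(\mu)\le c(\pi_\mu)+\mu\cdot\ell(\pi_\mu)\le v(\mu)\le V(\mu)+\xi.\tag{10}
$$

Since $\ell(\pi)\in[0,1]^n$ for every policy, $|V(\mu)-V(\mu')|\le\|\mu-\mu'\|_1\le n\|\mu-\mu'\|_2$.

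*Local search.* Let $\bar\mu=\mu^0+3\gamma(1,\dots,1)$ and

$$\Psi(\mu)=v(\mu)+\frac n\gamma\|\mu-\bar\mu\|_2^2.$$

Start at $\bar\mu$. As long as some neighbor $\mu\pm se_j$ lowers $\Psi$ by more than $\xi$, move to it. Here $e_j$ is the $j$th unit vector.

Every visited point lies within distance $2\gamma$ of $\bar\mu$. To see this inductively, note that the neighbors of such a point lie within $3\gamma$ of $\bar\mu$. They belong to $[0,M+1]^n$, so Eq. (10) applies. If the search moves to a neighbor at distance $r$ from $\bar\mu$, then $\Psi(\mu)\le\Psi(\bar\mu)$ gives

$$\frac n\gamma r^2\le v(\bar\mu)-v(\mu)\le nr+\xi,$$

which forces $r\le2\gamma$. The total decrease of $\Psi$ is thus at most $2n\gamma+\xi$. The search stops after at most $2n\gamma/\xi+1$ moves.

*Estimates.* Let $\mu$ be the final point. Write $\pi=\pi_\mu$, $v=v(\mu)$ and $v_j^\pm=v(\mu\pm se_j)$. Adding the stopping inequalities for the two neighbors, and using $(n/\gamma)s^2=\xi$, gives

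$$2v-v_j^+-v_j^-\le4\xi.\tag{11}$$

The policy $\pi$ is a candidate at both neighboring prices. By Eq. (10),

$$v_j^\pm-\xi\le V(\mu\pm se_j)\le v\pm s\,\ell_j(\pi).$$

Therefore

$$
\frac{v_j^+-v-\xi}{s}\le\ell_j(\pi)\le\frac{v-v_j^-+\xi}{s}.
$$

By Eq. (11), the two bounds differ by at most $6\xi/s=6\gamma$. Let $\hat\ell_j$ be the smaller of 1 and the upper bound, so that $\ell_j(\pi)\le\hat\ell_j\le\ell_j(\pi)+6\gamma$. Put

$$\hat c=v-\sum_j\mu_j(\hat\ell_j-6\gamma).$$

Then $\hat c\ge v-\mu\cdot\ell(\pi)\ge c(\pi)$. Finally, $\mu_j^0\le\mu_j\le\mu_j^0+6\gamma$, so

$$
\hat c+\mu^0\cdot\hat\ell\le v+6\gamma n(M+1)\le V(\mu^0)+6\gamma n+\xi+6\gamma n(M+1)\le V(\mu^0)+\sigma .\qquad∎
$$

### A.8 Theorem 3

Theorem 2(b) gives a number $\beta_0\in[C^*,2C^*]$. The following procedure is run for each $\beta=2^i\beta_0$ with $0\le i\le\lceil\log_2(1+H_C)\rceil$.

Put $M=2/\varepsilon$, $\sigma=\varepsilon/4$, $\zeta=\sigma/n$, $N=\lceil n^2M^2/\sigma^2\rceil$ and $\mu^1=0$. For $t=1,\dots,N$:

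1. Apply Lemma 6 at $\mu^t$ to obtain $(\pi^t,\hat c^t,\hat\ell^t)$.
2. Set $g_j^t=\hat\ell_j^t-(1-\alpha_j)$ for each $j$.
3. Let $\mu^{t+1}$ be the projection of $\mu^t+\zeta g^t$ onto $[0,M]^n$.

Since $|g^t_j|\le1$, every $\mu\in[0,M]^n$ satisfies

$$\|\mu^{t+1}-\mu\|_2^2\le\|\mu^t-\mu\|_2^2-2\zeta(\mu-\mu^t)\cdot g^t+\zeta^2n.$$

Summing over $t$ yields

$$
\frac1N\sum_t(\mu-\mu^t)\cdot g^t\le\frac{nM^2}{2\zeta N}+\frac{\zeta n}2\le\sigma.\tag{12}
$$

Suppose that **RMPC** is feasible. Lemma 5 gives $C^*\le\mathrm{OPT}\le(1+H_C)C^*$, so one of the values tried satisfies $\mathrm{OPT}\le\beta\le2\,\mathrm{OPT}$. Consider that run.

An optimal feasible policy shows that $V(\mu^t)\le\mathrm{OPT}/\beta+\sum_j\mu_j^t(1-\alpha_j)$. By Lemma 6, $\hat c^t+\mu^t\cdot g^t\le\mathrm{OPT}/\beta+\sigma$. Let $\bar c$ and $\bar g$ be the averages of $\hat c^t$ and $g^t$. Eq. (12) gives

$$
\bar c+\mu\cdot\bar g\le\mathrm{OPT}/\beta+2\sigma\qquad\text{for all }\mu\in[0,M]^n.
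$$

Taking $\mu=0$ gives $\beta\bar c\le(1+\varepsilon)\mathrm{OPT}$. Taking $\mu=Me_j$ and using $\bar c\ge0$ gives $\bar g_j\le(1+2\sigma)/M\le\varepsilon$.

Now pool the tables from all runs, and index them by $k$. Each has an upper bound $\hat C^k$ on its expected cost, equal to $\beta\hat c$ for its own run. It also has upper bounds $\hat\ell^k_j$ on its lateness probabilities. Solve the linear program

$$
\min\sum_kw_k\hat C^k\quad\text{s.t.}\quad\sum_kw_k\hat\ell_j^k\le1-\alpha_j+\varepsilon\ \ (j=1,\dots,n),\qquad\sum_kw_k=1,\qquad w\ge0.
$$

If **RMPC** is feasible, equal weights on the run considered above are feasible and have value at most $(1+\varepsilon)\mathrm{OPT}$. Infeasibility of the linear program therefore proves that **RMPC** is infeasible. Otherwise, a basic optimal solution has at most $n+1$ positive weights and has both stated properties.

Every call to Theorem 2(a) made through Lemma 6 uses the same accuracy. Its outputs are multiples of one $\delta$, so all prices and estimates have a common denominator of polynomial length. The number of calls is polynomial, and the running time follows. ∎

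### A.9 Theorem 4

In both constructions, $d_0=0$ and all $a_j=0$. Customer $j$ lies at distance $\rho_j/2$ from the depot. The *delay* is the extra travel time accumulated so far, so $S_j$ equals $S_j^0$ plus the delay. Penalty rates and requirements $\alpha_j$ that are not specified are zero.

**(a)** Let $Q=3$. The route consists of $2k+2$ blocks of two customers, with consecutive blocks on opposite sides of the depot. In each block, the first demand is 2, and the second is 1 or 2 with equal probability. The blocks are, in order:

- $k+1$ opening blocks, with both customers at $\rho=3\cdot2^l$, for $l=0,\dots,k$;
- one middle block, with customers at $\rho=1+\nu$ and $\rho=2$, where $\nu=2^{-k-3}$;
- $k$ closing blocks, with both customers at $\rho=6\cdot2^l$, for $l=0,\dots,k-1$.

Set $\lambda_{2n}=1$ and $b_n=S_n^0+6(2^k-1)+1$.

At a fixed customer and load, the optimal conditional expected total cost is strictly increasing in the delay. Restocking between blocks adds no delay and is optimal by Lemma 2. At the end of a block, this cost therefore depends only on the delay.

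In an opening or closing block, entering full and proceeding adds a delay of 0 or $\rho$ with equal probability. Any other behavior adds at least $\rho$ with certainty. Every optimal table therefore enters these blocks full and proceeds within them.

The closing blocks then add a delay uniform on $\{0,6,\dots,6(2^k-1)\}$. Given delay $x$ after the middle block, the expected total cost is

$$
g(x)=\text{constant}+x+2^{-k}\sum_{i=0}^{2^k-1}(x-6i-1)^+.
$$

All slopes of $g$ lie in $[1,2]$.

Consider the runs with no failure in the last opening block. They leave that block empty, and each delay $x\in\{0,3,\dots,3(2^k-1)\}$ has positive probability. An optimal table now restocks, since otherwise it would leave the next customer with the same load at a later time. It thus leaves the first customer of the middle block with load 1 and delay $x$.

Restocking there has value $g(x+1+\nu)$. Proceeding has value $[g(x)+g(x+2)]/2$.

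- If $x\equiv0\pmod6$, proceeding has value $g(x+1)+2^{-k-1}$. Restocking has value at most $g(x+1)+2\nu$ and is strictly better.
- If $x\equiv3\pmod 6$, then $g$ is linear on $[x,x+2]$. Proceeding has value $g(x+1)$ and is strictly better.

Over these $2^k$ departure times, the threshold alternates between values at least 1 and values at most 0. It needs at least $2^k$ rows.

**(b)** Equal-cardinality partition is NP-complete (Garey and Johnson 1979). Given positive integers $w_1\ge\dots\ge w_{2k}$ with sum $2W$, it asks whether some $k$ of them sum to $W$. By doubling, assume that all $w_i\ge2$, so $W\ge2k$.

Put $n=2k+3$ and $Q=5W$. Place all customers on one side of the depot as in Table A.1. The probability $p\le1/2$ is fixed below.

Table A.1 Customers in the reduction

| Customer | $\rho$ | Demand |
|---|---|---|
| $1$ | $1$ | $W+1$ |
| $2$ | $4W$ | $Q-W-2k-2$ |
| $i+2$, for $1\le i\le2k$ | $2W+w_i$ | $Q+1-w_i$ with probability $p$, otherwise $1$ |
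| $n$ | $2W$ | $W+2$ |

Set $b_2=S_2^0$ and $b_n=S_n^0+(2k+3)W-1$.

*Only the first decision matters.* For $2\le j<n$, the route moves toward the depot, so $u'_j=u_j+\rho_{j+1}$. Compare a vehicle that proceeds from $j$ with one that restocks. The former arrives earlier. If it fails at $j+1$, it finishes at the same time as the latter, with at least as much load. Otherwise it finishes $\rho_{j+1}$ earlier. In both cases, the argument of A.1 lets it shadow the latter from then on.

Proceeding is therefore optimal for $j\ge2$ under every regular criterion. It remains to compare the policy $\pi_P$, which never restocks, with the policy $\pi_R$, which restocks only after customer 1.

*Delays.* After customer 2, the load is $2k+1$ under $\pi_P$ and $W+2k+2$ under $\pi_R$. By induction, the load on arrival at customer $i+2$ is at least 1 and at most

$$3W+2k+2-w_i<Q+1-w_i.$$

Indeed, within these bounds the small demand changes the load by $-1$. The large demand causes a failure and changes it by $w_i-1$.

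Let $I$ be the set of indices with large demand, and let $w(I)=\sum_{i\in I}w_i$. The vehicle reaches $n$ with load $1+w(I)$ under $\pi_P$ and $W+2+w(I)$ under $\pi_R$. The final delays are

$$
\pi_P:\ \ 2W|I|+w(I)+2W\,\mathbf 1\{w(I)\le W\},\qquad\quad \pi_R:\ \ 1+2W|I|+w(I).
$$

Customer $n$ is late exactly when this integer is at least $(2k+3)W$. If $|I|\le k$, this never happens under $\pi_R$. Under $\pi_P$, it then happens exactly when $|I|=k$ and $w(I)=W$. Moreover, $\mathrm P\{|I|>k\}\le4^kp^{k+1}$. Consequently,

$$
\begin{aligned}
\mathrm P\{S_n>b_n\}&\le4^kp^{k+1}&&\text{under }\pi_R,\text{ and under }\pi_P\text{ if no partition exists},\\
\mathrm P\{S_n>b_n\}&\ge(p/2)^k&&\text{under }\pi_P\text{ if a partition exists.}
\end{aligned}\tag{13}
$$

*Costs.* The number $B=(n+1)L$ bounds both the travel cost and the tardiness at $n$. Put

$$X=4^{n+1}B,\qquad p=\frac1{8^k4^nX},\qquad\lambda_{2,2}=X,\qquad\lambda_{2,n}=\frac1{4^kp^{k+1}}.$$

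These numbers have polynomial length. Restocking after customer 1 makes customer 2 late by exactly 1. By Eq. (13), the expected cost of $\pi_R$ lies in $[X,X+2B]\subseteq[X,2X]$.

If no partition exists, $\pi_P$ costs at most $2B<2^{-n}X$. If a partition exists, $\pi_P$ costs at least $\lambda_{2,n}(p/2)^k=4^nX>2^n\cdot2X$. A table with expected cost at most $2^nC^*$ therefore restocks after customer 1 if and only if a partition exists. This proves (b).

**(c)** In the same instance, set all penalty rates to zero and keep $p$. Require $\alpha_2=1$ and $\alpha_n=1-4^kp^{k+1}$. The first requirement forbids restocking after customer 1. Among the remaining policies, $\pi_P$ minimizes $\mathrm P\{S_n>b_n\}$.

Since $p<8^{-k}$, one has $(p/2)^k>4^kp^{k+1}$. By Eq. (13), the route is feasible if and only if no partition exists. ∎
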